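# A short proof of the S-Markov characterization for causal discovery across multiple environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations and experiments are collected in several domains, a basic question is which causal structures they can tell apart. Li, Jaber and Bareinboim answered it for systems with latent confounders. Two structures impose the same constraints exactly when the maximal ancestral graphs of their augmented diagrams agree on skeleton, unshielded colliders and discriminating paths. We give a shorter proof of this theorem at full strength. First, we show that one common separating set per missing edge is enough, which removes the analysis of separations between auxiliary nodes. Second, we refute every constraint that a structure does not impose by changing at most one mechanism in an explicit Gaussian model. The same construction covers interventions, domain changes and their combination. The soundness of the S-FCI algorithm follows in a few more lines.

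## 1 Introduction

Data rarely determine a causal diagram, so the target of causal discovery is an equivalence class (EC) of diagrams. A graphical characterization of the EC says what a learning algorithm can hope to recover.

For one observational distribution, the characterization is due to Verma and Pearl [4] and, with latent variables, to Spirtes and Richardson [5]. Experiments refine the EC [8, 9]. With latent confounders and soft interventions, the refinement was described in [2] for known targets and in [3] for unknown targets. Li, Jaber and Bareinboim [1] extended these results to several domains. Their main theorem, the S-Markov characterization [1, Thm. 2], is the subject of this paper.

The hard direction of the theorem must recover a graph from the constraints it imposes. This graph contains auxiliary nodes that stand for pairs of distributions, which creates two difficulties. A separation between two auxiliary nodes is not one of the constraints. Moreover, a tuple of distributions built to violate an invariance for one pair must respect the invariances of all other pairs. Table 1 compares how the two proofs deal with these points.

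| Step | Proof in [1] | This paper |
|---|---|---|
| From mutilated graphs to auxiliary nodes | Imported from [2, 18] | Cut a walk at its last target (Prop. 1) |
| Producing a dependence | Faithful Gaussians, a lemma of Meek, random perturbation | One geometric series (Lemma 1) |
| Building a tuple | Separate cases for interventions, domains, and both | Two distributions that differ in one mechanism (Lemma 2) |
| Pairs of auxiliary nodes | Reduction through three families of separation statements | One separating set that always works (Lemma 3, Thm. 1) |

Table 1: The steps of the two proofs.

Our contributions are the following.

1. **A short proof of the characterization.** We use no lemma of [1, 2, 3] and no theorem on the existence of faithful distributions. We cite three classical facts that involve neither interventions nor domains. They are stated in Appendix A.1.1, and [1] uses all three as well.
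2. **Soundness of the learning algorithm.** The same observations give the soundness of S-FCI [1, Thm. 3].

### 1.1 Preliminaries and Notation

Capital letters denote nodes and bold letters denote sets. A causal diagram $G$ is a directed acyclic graph (DAG) on observed nodes $\mathbf V$ and latent nodes $\mathbf L$. Variables are real-valued, as in the proof in [1]. The set $An(\mathbf W)$ consists of $\mathbf W$ and its ancestors. The graph $D_{\underline{\mathbf X},\overline{\mathbf Z}}$ is $D$ without the edges out of $\mathbf X$ and the edges into $\mathbf Z$.

**Separation:** A walk may repeat nodes and edges, and may consist of a single node. An interior occurrence of a node is a *collider* if both neighbouring edges point into it. A walk is *$\mathbf W$-open* if its colliders lie in $\mathbf W$ and its other interior occurrences lie outside $\mathbf W$. For $\mathbf X,\mathbf Y$ disjoint from $\mathbf W$, we write $(\mathbf X\perp\mathbf Y\mid\mathbf W)_D$ if no $\mathbf W$-open walk joins them. This is the standard walk form of d-separation and m-separation [15].

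A *root* of a DAG is a node without parents. A root is never a collider, which gives the following rule.

> **Root rule.** Conditioning on a root has the same effect as deleting it. In particular, it never destroys a separation.

**Ancestral graphs:** $MAG(D)$ is the maximal ancestral graph of a DAG $D$ on its non-latent nodes [6]. Consider a path $\langle X,C_1,\dots,C_k,B,Y\rangle$ in a MAG, where $X$ and $Y$ are nonadjacent and each $C_i$ is both a collider on the path and a parent of $Y$. It is an *unshielded triple* if $k=0$, and a *discriminating path for $B$* if $k\ge1$.

**Multi-domain setup:** We use the objects of [1], with a single index for the distributions.

1. **Distributions:** $\mathbf P=\langle P_1,\dots,P_m\rangle$ is a tuple of distributions on $\mathbf V$. Each index belongs to one of $N$ domains.
2. **Intervention targets:** $\mathbf\Psi=\langle\Psi_1,\dots,\Psi_m\rangle$. The set $\Psi_a\subseteq\mathbf V$ lists the targets of a soft intervention, each with a label naming its new mechanism. The index $a$ is observational if $\Psi_a=\emptyset$.
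3. **Selection diagram:** $G_S$ adds to $G$ a root $S^{i,j}$ for each pair of distinct domains. Its children $\mathbf V_{S^{i,j}}$ are the variables whose mechanisms differ between domains $i$ and $j$. The set of S-nodes is $\mathbf S$. For $i=j$ there is no S-node and $\mathbf V_{S^{i,i}}=\emptyset$.
4. **Triplet:** $T=\langle G,\mathbf\Psi,\mathbf V_{\mathbf S}\rangle$ collects the diagram, the targets and the children of the S-nodes.

The setup in [1] also records which targets are known. This only restricts which triplets are compared. We compare arbitrary triplets, so every mixture of known and unknown targets is covered.

## 2 Multi-domain Markov Equivalence Class

We keep two assumptions of [1].

**Assumption (Shared causal structure).** The diagram $G$ is common to all domains.

**Assumption (Observational data).** Every domain has an observational index.

**Definition 2.1 (Difference sets).** Let $\Psi_a\Delta\Psi_b$ be the set of variables targeted in exactly one of $\Psi_a,\Psi_b$, or in both with different labels. For indices $a,b$ in domains $i,j$, put
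$$\mathbf K_{ab}=(\Psi_a\Delta\Psi_b)\cup\mathbf V_{S^{i,j}}. \qquad\square$$

A variable lies outside $\mathbf K_{ab}$ when the two interventions treat it alike and the two domains give it the same mechanism. Both are equivalence relations on indices. Hence $\mathbf K_{aa}=\emptyset$, $\mathbf K_{ab}=\mathbf K_{ba}$, and
$$\mathbf K_{ab}\subseteq\mathbf K_{ac}\cup\mathbf K_{cb}\qquad\text{for all }a,b,c. \tag{1}$$
For S-nodes, this is the validity requirement on selection diagrams in [1, App. D.2].

### 2.1 S-Markov Property

**Definition 2.2 (S-Markov property [1]).** A tuple $\mathbf P$ is *S-Markov* for $T$ if the following hold for all disjoint $\mathbf Y,\mathbf Z,\mathbf W\subseteq\mathbf V$.

1. (Conditional independences) For each $a$, $P_a(\mathbf y\mid\mathbf w,\mathbf z)=P_a(\mathbf y\mid\mathbf w)$ if $(\mathbf Y\perp\mathbf Z\mid\mathbf W\cup\mathbf S)_{G_S}$.
2. (Conditional invariances) For $a\ne b$ in domains $i,j$, $P_a(\mathbf y\mid\mathbf w)=P_b(\mathbf y\mid\mathbf w)$ if
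$$\mathbf Y\perp\mathbf J\mid\mathbf W\setminus\mathbf J\quad\text{in}\quad D_{\underline{\mathbf W\cap\mathbf J},\ \overline{\mathbf J\setminus An(\mathbf W)}}.$$
Here $\mathbf J=(\Psi_a\Delta\Psi_b)\cup\{S^{i,j}\}$, and $D$ is $G_S$ without the other S-nodes. The node $S^{i,j}$ is omitted if $i=j$.

Let $\mathcal S(T)$ be the set of these tuples. Triplets $T_1,T_2$ are *S-Markov equivalent* if $\mathcal S(T_1)=\mathcal S(T_2)$. □

Condition 2 is read as in [1, Prop. 1 and Lemma 3]. Appendix A.3 shows that the other S-nodes must be left out for the theorem to be true.

**Definition 2.3 (Augmented graph [1]).** The graph $Aug(T)$ adds to $G_S$ a root $F_{ab}$ with children $\mathbf K_{ab}$ for each pair $\{a,b\}$. The F-nodes and S-nodes form the set $\mathbf A$ of *auxiliary nodes*. The *S-MAG* of $T$ is $MAG(Aug(T))$, a graph on $\mathbf V\cup\mathbf A$. □

We say that $F_{ab}$ *belongs to* $\{a,b\}$, and that $S^{i,j}$ belongs to the pair of observational indices of domains $i$ and $j$. In both cases, a node that belongs to $\{a,b\}$ is a root with children $\mathbf K_{ab}$. The two kinds of node therefore need no separate treatment.

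**Proposition 1 (Graphical S-Markov property).** The premise of condition 1 is equivalent to $(\mathbf Y\perp\mathbf Z\mid\mathbf W\cup\mathbf A)_{Aug(T)}$. For any auxiliary node $F$ belonging to $\{a,b\}$, the premise of condition 2 is equivalent to $(F\perp\mathbf Y\mid\mathbf W\cup(\mathbf A\setminus\{F\}))_{Aug(T)}$. □

All proofs are in Appendix A.1.

### 2.2 Separations that the distributions determine

**Definition 2.4 (Testable statement).** A *testable statement* is a triple $(X,Y\mid\mathbf W)$ with $X\in\mathbf V\cup\mathbf A$, $Y\in\mathbf V\setminus\{X\}$ and $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$.

- It *holds in $T$* if $(X\perp Y\mid\mathbf W\cup(\mathbf A\setminus\{X\}))_{Aug(T)}$.
- For $X\in\mathbf V$, it *holds in $\mathbf P$* if $X$ and $Y$ are independent given $\mathbf W$ in every $P_a$.
- For $X$ belonging to $\{a,b\}$, it *holds in $\mathbf P$* if $P_a(y\mid\mathbf w)=P_b(y\mid\mathbf w)$. □

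To refute such statements we need the completeness of d-separation for Gaussians. This fact is classical [13, 14], and we include a direct proof.

**Lemma 1 (Open walks give dependence).** Let distinct nodes $X,Y\notin\mathbf W$ of a DAG $H$ be joined by a $\mathbf W$-open walk. Then some nondegenerate Gaussian distribution that factorizes according to $H$ has $\operatorname{Cov}(X,Y\mid\mathbf W)\neq0$. □

An open walk from an auxiliary node enters $G$ through a single variable, so only that variable's mechanism has to change. Inclusion (1) then tells us how to assign the two resulting distributions to all $m$ indices.

**Lemma 2 (Two distributions suffice).** A testable statement holds in $T$ if and only if it holds in every $\mathbf P\in\mathcal S(T)$. If it fails in $T$, it fails in a Gaussian tuple of $\mathcal S(T)$ with at most two distinct entries. □

**Example 1.** Let $G$ have edges $U\to Y$ and $U\leftarrow L\to Y$, with $L$ latent. Indices 1 and 3 are observational in domains 1 and 2. Index 2 intervenes on $U$ in domain 1, and $\mathbf V_{S^{1,2}}=\{Y\}$. The statement $(F_{12},Y\mid U)$ fails in $T$, because $F_{12}\to U\leftarrow L\to Y$ is open.

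Let $Q_\theta$ be the law of $U=\theta+L+\varepsilon_U$ and $Y=L+\varepsilon_Y$, where $L,\varepsilon_U,\varepsilon_Y$ are independent standard normals. Then $E[Y\mid U]=(U-\theta)/2$. The tuple $\langle Q_0,Q_1,Q_0\rangle$ is S-Markov and violates the statement. □

### 2.3 One separating set per missing edge

Lemma 2 says nothing about separations between two auxiliary nodes. We do not need to recover them all, for the same reason that the FCI algorithm stores only one separating set per pair [7, 17].

**Lemma 3 (Common separators).** Let $M_1,M_2$ be MAGs on the same nodes. Suppose that every pair that is nonadjacent in either graph has a set separating it in both. Then $M_1,M_2$ satisfy conditions 1–3 below. □

**Theorem 1 (S-Markov characterization [1, Thm. 2]).** Let $T_1,T_2$ be triplets with the same observed variables and the same indexing of distributions and auxiliary nodes. Their latent variables, edges, targets and S-node children may differ. Then $T_1$ and $T_2$ are S-Markov equivalent if and only if their S-MAGs $M_1,M_2$ satisfy the following:

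1. their skeletons coincide;
2. their unshielded colliders coincide;
3. on any path that is discriminating for a node $B$ in both graphs, $B$ is a collider in both or in neither. □

*Proof Idea.* Two auxiliary nodes are always separated by the remaining auxiliary nodes. For any other nonadjacent pair, the root rule turns a separation into a testable statement, and Lemma 2 carries it to the other graph. Lemma 3 then applies.

## 3 Causal Discovery From Multiple Domains

A tuple in $\mathcal S(T)$ is *s-faithful* if the converses of both conditions in Definition 2.2 hold. Given exact tests, S-FCI [1, Algs. 1 and D.2–D.5] proceeds as follows.

It starts from the complete graph on $\mathbf V\cup\mathbf A$ and deletes all edges between auxiliary nodes. It also deletes the edge between $X$ and $Y$ if the independence or invariance test for some $(X,Y\mid\mathbf W)$ succeeds. The recorded separating set is $\mathbf W\cup(\mathbf A\setminus\{X,Y\})$, with $\mathbf W=\emptyset$ for two auxiliary nodes. It then orients unshielded colliders and applies the FCI rules for graphs without selection bias, together with two further rules.

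**Rule 8′.** Every edge at an auxiliary node is directed away from it.

**Rule 9′.** Suppose $a,b$ lie in one domain and have known targets with $\Psi_a\Delta\Psi_b=\{X\}$. If $F_{ab}$ is adjacent to $Y\neq X$, orient $X\to Y$.

**Theorem 2 (S-FCI soundness [1, Thm. 3]).** If $\mathbf P\in\mathcal S(T)$ is s-faithful, then the output of S-FCI has the skeleton of the S-MAG of $T$, and every mark it orients agrees with that S-MAG. □

## 4 Conclusions

Beyond the classical theory of MAGs, the S-Markov characterization rests on two properties of auxiliary nodes: they are roots, and their sets of children satisfy (1). The first supplies a common separator for each missing edge. The second extends one change of mechanism to a whole S-Markov tuple. With one domain, the proof also applies to the settings of [2] and [3].

## References

[1] A. Li, A. Jaber, and E. Bareinboim. "Causal discovery from observational and interventional data across multiple environments." *NeurIPS* 36, 2023. Numbering follows Technical Report R-98, October 2023.

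[2] M. Kocaoglu, A. Jaber, K. Shanmugam, and E. Bareinboim. "Characterization and learning of causal graphs with latent variables from soft interventions." *NeurIPS* 32, 2019.

[3] A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim. "Causal discovery from soft interventions with unknown targets: Characterization and learning." *NeurIPS* 33, 2020.

[4] T. Verma and J. Pearl. "Equivalence and synthesis of causal models." *UAI*, 1990.

[5] P. Spirtes and T. Richardson. "A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias." *Sixth International Workshop on Artificial Intelligence and Statistics*, 1997.

[6] T. Richardson and P. Spirtes. "Ancestral graph Markov models." *Annals of Statistics* 30, 2002.

[7] R. A. Ali, T. Richardson, and P. Spirtes. "Markov equivalence for ancestral graphs." *Annals of Statistics* 37, 2009.

[8] A. Hauser and P. Bühlmann. "Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs." *JMLR* 13, 2012.

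[9] K. Yang, A. Katcoff, and C. Uhler. "Characterizing and learning equivalence classes of causal DAGs under interventions." *ICML*, 2018.

[10] L. Solus. "Distributional invariances and interventional Markov equivalence for mixed graph models." arXiv:1911.10114.

[11] Z. Zhou, M. Q. Elahi, and M. Kocaoglu. "Characterization and learning of causal graphs from hard interventions." arXiv:2505.01037.

[12] K. Z. Teh. "Transporting causal effects across domains under Markov equivalence." arXiv:2612.07880.

[13] C. Meek. "Strong completeness and faithfulness in Bayesian networks." *UAI*, 1995.

[14] D. Geiger and J. Pearl. "On the logic of causal models." *UAI*, 1988.

[15] J. T. A. Koster. "Marginalizing and conditioning in graphical models." *Bernoulli* 8, 2002.

[16] S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer. "Independence properties of directed Markov fields." *Networks* 20, 1990.

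[17] J. Zhang. "On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias." *Artificial Intelligence* 172, 2008.

[18] J. Pearl. "Causal diagrams for empirical research." *Biometrika* 82, 1995.

[19] S. Sullivant, K. Talaska, and J. Draisma. "Trek separation for Gaussian graphical models." *Annals of Statistics* 38, 2010.

[20] J. Wu and M. Drton. "Partial homoscedasticity in causal discovery with linear models." arXiv:2308.08959.

[21] T. Boege, M. Drton, B. Hollering, S. Lumpp, P. Misra, and D. Schkoda. "Conditional independence in stationary diffusions." arXiv:2408.00583.

[22] D. Malioutov, J. Johnson, and A. Willsky. "Walk-sums and belief propagation in Gaussian graphical models." *JMLR* 7, 2006.

[23] A. Li, A. Jaber, and E. Bareinboim. "Characterizing and learning multi-domain causal structures from observational and experimental data." Technical Report R-114, Columbia University.

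## Appendix

### A.1 Proofs

#### A.1.1 Background results

The proof of Theorem 1 uses the following published facts.

**(B1) Soundness of d-separation [16].** If a distribution factorizes according to a DAG, then each separation in the DAG is a conditional independence of the distribution.

**(B2) MAGs [6].** A DAG $D$ and $MAG(D)$ have the same separations among non-latent nodes. Two nodes of a MAG are nonadjacent if and only if some set separates them. An edge of $MAG(D)$ between $X$ and $Y$ is $X\to Y$ if and only if $X$ is an ancestor of $Y$ in $D$.

**(B3) The Spirtes–Richardson criterion [5].** Two MAGs on the same nodes that satisfy conditions 1–3 of Theorem 1 have the same separations.

Fact (B3) is the observational criterion that the theorem extends. We use it only for the "if" direction, exactly as [1] does there.

#### A.1.2 Proof of Main Text Proposition 1 [Graphical S-Markov property]

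By the root rule, both statements in the first claim say $(\mathbf Y\perp\mathbf Z\mid\mathbf W)_G$.

For the second claim, let $D'$ be the mutilated graph in condition 2. Let $D^+$ be $D$ with a new root $R$ whose children are $\mathbf J$. We first show that
$$(\mathbf J\not\perp\mathbf Y\mid\mathbf W\setminus\mathbf J)_{D'}\iff(R\not\perp\mathbf Y\mid\mathbf W)_{D^+}. \tag{2}$$

(⇒) Take an open walk from $\mathbf J$ to $\mathbf Y$ in $D'$, and keep the part from its last visit $U$ to $\mathbf J$. Its interior avoids $\mathbf J$, so it is $\mathbf W$-open. Put $R\to U$ in front. Only $U$ can block the result, and only if the walk continues past $U$.

- If the next edge points out of $U$, then $U\notin\mathbf W$, since that edge is in $D'$. The walk is open.
- If the next edge points into $U$, then $U\in An(\mathbf W)$, for the same reason. Insert at $U$ a shortest directed path to $\mathbf W$, followed by its reverse. (Insert nothing if $U\in\mathbf W$.) The walk is now open.

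(⇐) Take a $\mathbf W$-open walk from $R$ to $\mathbf Y$, and keep the part from its last visit $U$ to $\mathbf J$. This part lies in $D$ and is $(\mathbf W\setminus\mathbf J)$-open. Only its first edge, if it has one, could be missing from $D'$.

- If that edge points out of $U$, then $U$ is a non-collider of the original walk. So $U\notin\mathbf W$, and the edge is in $D'$.
- If it points into $U$, go back along the original walk from $U$ for as long as the arrows point backwards. The walk starts with an edge out of $R$, so we stop at a collider, possibly $U$ itself. Hence $U\in An(\mathbf W)$, and the edge is in $D'$.

This proves (2). By the root rule, the separation in the proposition is $(F\perp\mathbf Y\mid\mathbf W)_{G+F}$, where $G+F$ is $G$ together with $F$ and its edges.

Cut an open walk from $F$ at its last visit to $F$, or an open walk from $R$ at its last visit to $\{R,S^{i,j}\}$. In both cases what remains is an edge into some $U\in\mathbf K_{ab}$, followed by a walk in $G$. Exchanging the beginning $F\to U$ with $R\to U$ or $R\to S^{i,j}\to U$ turns open walks of one kind into open walks of the other. □

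#### A.1.3 Proof of Main Text Lemma 1 [Open walks give dependence]

Take independent standard normal variables $\varepsilon_Z$, one for each node of $H$, and set
$$Z=\varepsilon_Z+\sum_{U\in Pa(Z)\setminus\mathbf W}U. \tag{3}$$
Let $\Sigma$ be the covariance matrix. Each variable is a nonnegative combination of the noises, so all entries of $\Sigma$ are nonnegative.

Cut the open walk at its colliders $C_1,\dots,C_k\in\mathbf W$, listed with repetitions, and put $C_0=X$ and $C_{k+1}=Y$. The piece from $C_i$ to $C_{i+1}$ has no collider. It therefore consists of two directed paths, possibly trivial, from a common node $Z$. No edge of the walk points out of $\mathbf W$, so $\varepsilon_Z$ has a positive coefficient in both $C_i$ and $C_{i+1}$. Thus $\Sigma_{C_iC_{i+1}}>0$ for $0\le i\le k$.

Now increase the noise variance of each node of $\mathbf W$ by $t>0$. The distribution is a nondegenerate Gaussian that factorizes according to $H$. No node of $\mathbf W$ occurs in a sum in (3), so the only change in the covariance is that $\Sigma_{\mathbf{WW}}$ becomes $\Sigma_{\mathbf{WW}}+tI$. For large $t$, the geometric series gives
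$$\operatorname{Cov}(X,Y\mid\mathbf W)=\Sigma_{XY}-\Sigma_{X\mathbf W}(\Sigma_{\mathbf{WW}}+tI)^{-1}\Sigma_{\mathbf WY}=\sum_{n\ge0}\gamma_n\,(-1/t)^n,$$
where $\gamma_0=\Sigma_{XY}$ and
$$\gamma_n=\sum_{W_1,\dots,W_n\in\mathbf W}\Sigma_{XW_1}\Sigma_{W_1W_2}\cdots\Sigma_{W_nY}\qquad(n\ge1).$$
Every term of $\gamma_k$ is nonnegative, and the term given by the walk is positive. So this power series in $1/t$ is not identically zero, and some $t$ makes it nonzero. □

#### A.1.4 Proof of Main Text Lemma 2 [Two distributions suffice]

A statement that holds in $T$ holds throughout $\mathcal S(T)$, by Proposition 1. Suppose that $(X,Y\mid\mathbf W)$ fails in $T$.

If $X\in\mathbf V$, a $\mathbf W$-open walk joins $X$ and $Y$ in $G$. Apply Lemma 1 to $G$, and let every $P_a$ be the resulting marginal on $\mathbf V$. This tuple satisfies condition 1 by (B1) and condition 2 trivially. It violates the statement.

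Now let $X$ belong to $\{a,b\}$. There is a $\mathbf W$-open walk from $X$ to $Y$ in $G+X$. After cutting at the last visit to $X$, it consists of an edge $X\to U$ with $U\in\mathbf K_{ab}$, followed by a walk in $G$. Let $H$ be $G$ with the root $X$ and the single new edge $X\to U$.

Apply Lemma 1 to $H$, and let $Q_\theta$ be the law of $\mathbf V$ given $X=\theta$. All densities are positive and continuous, so conditional identities hold at every point. Define
$$P_c=\begin{cases}Q_0&\text{if }U\notin\mathbf K_{ac},\\ Q_1&\text{if }U\in\mathbf K_{ac}.\end{cases}$$

*The statement fails in $\mathbf P$.* We have $P_a=Q_0$ and $P_b=Q_1$. For every $\mathbf w$, their conditional means of $Y$ given $\mathbf w$ differ by the regression coefficient $\operatorname{Cov}(X,Y\mid\mathbf W)/\operatorname{Var}(X\mid\mathbf W)$, which is nonzero.

*Condition 1 holds.* Given the root $X$, the law of $\mathbf V\cup\mathbf L$ factorizes according to $G$. Apply (B1).

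*Condition 2 holds.* We only need to check pairs $c,c'$ with $U\notin\mathbf K_{ac}$ and $U\in\mathbf K_{ac'}$, since otherwise the two entries are equal. By (1), $U\in\mathbf K_{cc'}$. Hence $H$, with $X$ renamed $F_{cc'}$, is a subgraph of $G+F_{cc'}$.

Suppose the premise of condition 2 holds for $c,c'$ and sets $\mathbf Y',\mathbf W'$. By Proposition 1, $\mathbf W'$ separates $F_{cc'}$ from $\mathbf Y'$ in $G+F_{cc'}$. Separations pass to subgraphs, so $(X\perp\mathbf Y'\mid\mathbf W')_H$. By (B1), $Q_0(\mathbf y'\mid\mathbf w')=Q_1(\mathbf y'\mid\mathbf w')$. □

#### A.1.5 Proof of Main Text Lemma 3 [Common separators]

Adjacent nodes cannot be separated, so the skeletons coincide. Let $p=\langle X,C_1,\dots,C_k,B,Y\rangle$ be an unshielded triple or a discriminating path in both graphs. Let $\mathbf Z$ separate $X$ and $Y$ in both.

In either graph, every $C_i$ lies in $\mathbf Z$. Otherwise the first $C_i\notin\mathbf Z$ would give the open path $\langle X,C_1,\dots,C_i,Y\rangle$, since $C_i\to Y$. So $p$ must be blocked at $B$. This means that $B$ is a collider on $p$ if and only if $B\notin\mathbf Z$. The set $\mathbf Z$ is the same for both graphs, which gives conditions 2 and 3. □

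#### A.1.6 Proof of Main Text Thm. 1 [S-Markov characterization]

(⇐) By (B3) and (B2), $Aug(T_1)$ and $Aug(T_2)$ have the same separations on $\mathbf V\cup\mathbf A$. By Proposition 1, the triplets impose the same constraints.

(⇒) Suppose $\mathcal S(T_1)=\mathcal S(T_2)$. By Lemma 2, the same testable statements hold in $T_1$ and $T_2$. Let $X,Y$ be nonadjacent in one S-MAG, say $M_1$. By Lemma 3 and (B2), it is enough to find a set separating them in both augmented graphs.

If $X,Y\in\mathbf A$, take $\mathbf A\setminus\{X,Y\}$. Every walk between two distinct roots has a collider, and no collider lies in $\mathbf A$. So this set separates them in both graphs.

Otherwise we may assume $Y\in\mathbf V$. By (B2), some $\mathbf Z\subseteq(\mathbf V\cup\mathbf A)\setminus\{X,Y\}$ separates $X$ and $Y$ in $Aug(T_1)$. By the root rule, so does $\mathbf Z\cup(\mathbf A\setminus\{X\})$. This says that the testable statement $(X,Y\mid\mathbf Z\cap\mathbf V)$ holds in $T_1$. It therefore holds in $T_2$, so the same set separates $X$ and $Y$ in $Aug(T_2)$. □

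#### A.1.7 Proof of Main Text Thm. 2 [S-FCI soundness]

Here we also cite the soundness of the FCI orientation steps [17]. Given the skeleton of a MAG and a true separating set for each missing edge, the collider step is correct. After it, each FCI rule derives correct marks from correct marks.

Let $M$ be the S-MAG of $T$. By s-faithfulness and Proposition 1, a test succeeds exactly when its statement holds in $T$. As shown in A.1.6, every nonadjacent pair of $M$ has a separating set of the recorded form. So the skeleton and the recorded sets are correct, and only the two further rules need checking.

*Rule 8′.* If an auxiliary node $F$ is adjacent to $Y$ in $M$, the empty set does not separate them. A walk from a root that has no collider is a directed path. Hence $F\to Y$ in $M$, by (B2).

*Rule 9′.* The only neighbour of $F=F_{ab}$ in $Aug(T)$ is $X$. The directed path from $F$ to $Y$ therefore passes through $X$, so $X$ is an ancestor of $Y$. If a set $\mathbf Z$ separated $X$ from $Y$, then $(\mathbf Z\setminus\{F\})\cup\{X\}$ would separate $F$ from $Y$, as one sees by cutting an open walk at its last visit to $X$. So $X$ and $Y$ are adjacent, and $X\to Y$ in $M$ by (B2). □

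### A.2 Comparisons with Other Works

**Earlier proofs [1, 2, 3].** Theorems 1 and 2, Proposition 1 and Definitions 2.1–2.3 come from [1]. Proposition 1 goes back to [18] and [2]. The proof of the characterization in [1] follows the plan of [2, 3]. It shows that any difference between the separations of two augmented graphs yields a testable difference [1, Lemmas 5 and 6], and then constructs distributions. The same authors have written an expanded report [23]. We have not examined its proofs, and Table 1 refers to [1].

Bypassing that reduction also avoids a gap. The proof of [1, Lemma 6] asserts that if a set connects two auxiliary nodes in one graph but not in the other, then it contains a common descendant of both. Consider $F\to U\leftarrow L\to U'\leftarrow F'$ and the same graph without $L$. The set $\{U,U'\}$ connects $F$ and $F'$ only in the first graph, yet they have no common descendant.

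**Separating sets [5, 7, 17].** The argument of Lemma 3 is the standard one behind the discriminating-path rule of FCI. The algorithms in [1, 2, 3] already assign a fixed separating set to pairs of auxiliary nodes. Our observation is that this also suffices to prove the characterization.

**Gaussian dependence [13, 14, 19–22].** Splitting an open walk into collider-free pieces, or treks, is standard [19]. The closest argument to our proof of Lemma 1 is that of Wu and Drton [20], who put equal weights on the edges of an open walk. Expansions of Schur complements appear in [21], and expansions of Gaussian covariances over walks in [22]. We expand in the noise added to $\mathbf W$, so that each coefficient is a sum of nonnegative terms. This is why no minimal walk has to be chosen.

**Other settings [9–12].** The Markov properties in [9, 10] compare each intervention with the observational distribution, and [11] treats hard interventions. Teh [12] studies several domains with known differences and no latent confounders. That paper also uses single-mechanism switches and records an inclusion of the form (1).

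### A.3 Discussion on Assumptions

- **(Valid selection diagrams)** Inclusion (1) follows from the meaning of S-nodes in [1], and the theorem fails for S-edges that violate it. Take one variable $X$ and three observational domains. The diagram whose only S-edge is $S^{2,3}\to X$ forces $P_1=P_2=P_3$. So does the diagram without S-edges, but the skeletons differ.

- **(Other S-nodes in condition 2)** These must be deleted or, equivalently, conditioned on, as in [1, Prop. 1]. Take $X\to Y$ and three observational domains, with $S^{1,3}$ and $S^{2,3}$ pointing to both variables. Let $S^{1,2}$ point to $X$ alone in one triplet and to both variables in the other. If the walk $S^{1,2}\to X\leftarrow S^{1,3}\to Y$ counted as open given $X$, neither triplet would impose any constraint. Yet their S-MAGs have different skeletons.

- **(Distinct interventions)** In [1], interventions in different domains are assumed to have different mechanisms. This is one choice of labels in Definition 2.1, and our proof does not need it.

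- **(Class of distributions)** The proof works for any class of distributions that contains the nondegenerate Gaussians. It also works for finite state spaces with at least two values each, if Lemma 1 is replaced by the existence of a strictly positive distribution faithful to $H$ [13]. The added root is then taken to be binary.
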